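# The Regret–Compensation Frontier of Incentivized Lipschitz Bandits on Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz bandits in which a principal pays myopic agents to pull arms, and payments inflate the reported rewards. Chakraborty, Rege, Monteleoni and Chen bound both regret and compensation by $\tilde O(T^{(d+1)/(d+2)})$, where $d$ is the covering dimension. We determine how far these exponents can be lowered on each metric space, allowing instance-dependent constants. Without incentives, every countable compact space admits nearly logarithmic regret. We show that with incentives, regret plus compensation has exponent at least $1/2$ on *every infinite* space. If the completion of the space is compact and countably infinite, regret $T^\alpha$ has optimal compensation exponent $\min\{1/2,1-\alpha\}$. If it is compact and uncountable, the exponent is $(1-\alpha)(d_m+1)$ above the optimal regret exponent, where $d_m$ is the max-min covering dimension. Bounding the reward variances away from zero changes exactly one case: countable compact spaces then admit polylogarithmic regret and compensation, even under drift. Deleting a single limit point brings the square-root cost back.

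## I. Introduction

In a multi-armed bandit problem, a learner repeatedly pulls an arm, observes a random reward, and tries to keep its regret against the best arm small. Lipschitz bandits allow infinitely many arms by placing them in a metric space in which nearby arms have similar means [4], [5].

On a platform, the party that wants to learn is often not the party that acts. A retailer may want to test a product, while each customer prefers the one with the best rating. The retailer (the *principal*) can pay the customer (the *agent*) the difference in ratings [2], although a paid customer may then leave an inflated review [3]. Chakraborty et al. [1] brought this model to metric spaces and obtained regret and compensation $\tilde O(T^{(d+1)/(d+2)})$. They note that better bounds need structural assumptions, and ask whether improved regret can be combined with low compensation.

The two costs depend on the geometry in different ways. Replacing a product by a nearly identical one hardly changes regret. However, the replacement has no reviews, and building up its record must be paid for. This leads to our question: *on a given metric space, how much compensation does a given regret rate require?*

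**Contributions.** We answer this at the level of exponents (Theorem 1).

**(1)** Polylogarithmic regret and compensation are simultaneously possible exactly on finite spaces. On countably infinite compact spaces, polylogarithmic regret remains possible under drift, but its optimal compensation exponent is $1/2$.

**(2)** If reward variances are bounded away from zero, both costs can be polylogarithmic exactly on countable compact spaces. Compensation therefore distinguishes a space from its completion, which regret never does [4].

**(3)** On spaces with uncountable compact completion, we find the trade-off curve in terms of the max-min covering dimension.

Our algorithms do not need to know the drift constant, and our lower bounds hold without drift.

**Related Work.** Frazier et al. [6] studied paid exploration in a Bayesian model. Wang and Huang [2] introduced the empirical-mean model and proved logarithmic upper and lower bounds on compensation for finitely many arms. A logarithmic lower bound for linear bandits appears in [7]. Liu et al. [3] added reward drift. We use their observation that a payment bounded by a confidence radius causes a bias of the same order. The closest work is [1], which has no lower bound on compensation.

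For regret alone, Kleinberg and Slivkins [4] proved a dichotomy between nearly logarithmic and square-root rates. Kleinberg, Slivkins and Upfal [5] identified the max-min covering dimension as the parameter governing polynomial rates. They remark that one might have expected the dichotomy to separate finite from infinite spaces. Our results show that it does so once compensation is counted. From these two papers we take the notion of per-metric optimality, the use of topological well-orderings, and the idea of nesting perturbations. See [8] for recent instance-dependent regret bounds without incentives.

Random walks staying on one side of a threshold also underlie analyses of greedy play [9]–[11]. Our Lemma 3 quantifies the payment needed to keep such a walk running.

## II. Preliminaries

**Lipschitz Bandits.** Let $(A,\Phi)$ be a metric space with completion $\bar A$. Sublinear regret is impossible unless $\bar A$ is compact [5, Thm. 1.8], so we assume that it is. Pulling arm $a\in A$ yields an independent reward from a law on $[0,1]$ with mean $\mu(a)$. After rescaling the metric, $\mu$ is 1-Lipschitz. We extend it to $\bar A$ and write $\mu^*=\max_{\bar A}\mu$.

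**Incentivized Exploration.** Let $N_t(a)$ count the pulls of $a$ before round $t$. The *rating* $\hat\mu_t(a)$ is the average of their reports. Put $\lambda_t=\max_a\hat\mu_t(a)$. The principal chooses $a_t$, pays
$$\kappa_t=\lambda_t-\hat\mu_t(a_t),$$
and receives the report $r_t=\rho_t+\gamma_t(\kappa_t)$, where $\rho_t$ is the true reward. From the drift assumption of [1] we need only $0\le\gamma_t(\kappa)\le\ell\kappa$ for some finite $\ell$. The costs are
$$\mathcal R_T=\sum_{t\le T}(\mu^*-\mu(a_t)),\qquad \mathcal C_T=\sum_{t\le T}\kappa_t .$$

The rating of an unpulled arm is left unspecified in [1]. We set it to zero. Some charge for first pulls is needed, since otherwise a principal on $[0,1]$ would avoid all payments by never repeating an arm. For $t\ge2$, the greedy arm $g_t$ is a previously pulled arm with rating $\lambda_t$.

**Dimensions.** The covering dimension $\operatorname{cov}(E)$ is the infimum of those $d\ge0$ for which $E$ can be covered by $O(\psi^{-d})$ sets of diameter at most $\psi$, as $\psi\to0$. The max-min covering dimension [5] is
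$$d_m=\sup_{\emptyset\ne Y\subseteq\bar A}\ \inf\{\operatorname{cov}(O\cap Y): O\text{ open},\ O\cap Y\neq\emptyset\}.$$

## III. Problem Formulation

An *instance* consists of the reward laws and the drift functions. It is *noisy* if the reward variances have a positive lower bound, which need not be known. A *policy* is a measurable, possibly randomized rule that knows $(A,\Phi)$. Unless stated otherwise, it does not know the horizon. As in [4], [5], constants in $O(\cdot)$ may depend on the instance. The notation $\tilde O(\cdot)$ also hides powers of $\log T$.

For $\alpha\in(0,1)$, let $\beta_A(\alpha)$ be the infimum of those $\beta\ge0$ for which one policy satisfies
$$\mathbb E[\mathcal R_T]=O(T^\alpha),\qquad \mathbb E[\mathcal C_T]=O(T^\beta)$$
on every instance. Define $\beta_A^{\rm noisy}(\alpha)$ in the same way using only noisy instances.

**Theorem 1.** *The optimal compensation exponents are as follows.*

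| Arm space | $\beta_A(\alpha)$ | $\beta_A^{\rm noisy}(\alpha)$ |
|---|---|---|
| $A$ finite | $0$ | $0$ |
| $A$ countably infinite and compact | $\min\{1/2,1-\alpha\}$ | $0$ |
| $\bar A$ countable and $A\ne\bar A$ | $\min\{1/2,1-\alpha\}$ | $\min\{1/2,1-\alpha\}$ |
| $\bar A$ uncountable and $\alpha>\frac{d_m+1}{d_m+2}$ | $(1-\alpha)(d_m+1)$ | $(1-\alpha)(d_m+1)$ |

*In the entries equal to zero, both costs can be polylogarithmic.*

The restriction in the last row is inherited from regret. If $\bar A$ is uncountable, no policy has regret $O(T^\alpha)$ on all instances for $\alpha<\frac{d_m+1}{d_m+2}$, where the ratio is $1$ for $d_m=\infty$ [5, Table 1]. This also holds for noisy instances, because a learner can replace each reward $\rho$ by a Bernoulli$(1/4+\rho/2)$ variable. We do not settle the threshold value of $\alpha$ itself.

**Corollary 1.** *On every infinite metric space, for every policy and every $c<1/2$, some instance has $\mathbb E[\mathcal R_T+\mathcal C_T]\ne O(T^c)$.*

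All proofs are in the appendix.

## IV. Incentivized Exploration with Capped Payments

Write
$$h_t=\log(t+2),\qquad w_t(n)=2\sqrt{h_t/(n+1)} .$$
An arm is *affordable* in round $t$ if $\lambda_t-\hat\mu_t(a)\le2w_t(N_t(a))$. Both of our algorithms pull only affordable arms, which keeps drift under control.

**Incentivized Exploration on a Growing Mesh.** Algorithm 1 is a version of UCB [12] that stops paying for an arm once it has enough samples.

> **Algorithm 1: Capped UCB**
>
> **Require:** nonempty finite sets $F_1\subseteq F_2\subseteq\dots\subseteq A$, positive integers $n_1\le n_2\le\dots$, and any $g_1\in F_1$.
>
> In round $t$:
> 1. Call $a\in F_t\cup\{g_t\}$ *eligible* if it is affordable and $N_t(a)<n_t$.
> 2. If an eligible arm exists, pull an eligible arm maximizing $\hat\mu_t(a)+2w_t(N_t(a))$. This is an *exploration round*.
> 3. Otherwise pull $g_t$.

**Theorem 2.** *Let $d>d_m$, or let $\bar A$ be countable and $d>0$. For every $\alpha\in(\frac{d+1}{d+2},1)$, there are inputs for which Algorithm 1 satisfies, on every instance,*
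$$\mathbb E[\mathcal R_T]=O(T^\alpha),\qquad \mathbb E[\mathcal C_T]=\tilde O\big(T^{(1-\alpha)(d+1)}\big).$$
*If $A$ is finite, there are inputs for which both costs are $O(\log^2T)$.*

**Incentivized Exploration with a Target.** Now let $\bar A$ be countably infinite. Polylogarithmic regret requires preferring a limit point to nearby arms that are statistically indistinguishable from it. Following [4], we encode this preference by a well-ordering $\prec$ of $\bar A$ with open initial segments (Lemma 1).

The preferred point need not be an arm, so we use a *proxy* $\pi_t(z)$. For $z\in A$, set $\pi_t(z)=z$. Otherwise choose one arm within distance $\exp(-2^{j+1})$ of $z$ and use it for all $t\in[2^j,2^{j+1})$.

> **Algorithm 2: Capped UCB with a Target**
>
> **Require:** an enumeration of $A$, the order $\prec$, and ratios $\Lambda_t\in[1,\infty]$.
>
> Let $F_t$ be the first $\lceil h_t\rceil$ arms, $n_t=\lceil h_t^2\rceil$, and $v_t=w_t(n_t)$. In round $t$:
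> 1. If an eligible arm exists, explore as in Algorithm 1 and end the round.
> 2. Form the closed set
> $$W_t=\{x\in\bar A:\ \hat\mu_t(a)+w_t(N_t(a))+\Phi(a,x)\ge\lambda_t-\sqrt{v_t}\ \ \forall a\in F_t\}.$$
> 3. Let $z_t$ be its $\prec$-largest point, or a fixed point if it is empty. Set $b_t=\pi_t(z_t)$.
> 4. If $b_t$ is affordable and $N_t(b_t)\le\Lambda_tN_t(g_t)$, pull $b_t$. Otherwise pull $g_t$.

With finite $\Lambda_t$, the principal declines to outbid a leader that has far fewer reviews than the target. Agents then pull that leader for free until its rating falls or its count catches up.

**Theorem 3.** *Let $\bar A$ be countably infinite.*

*(a) With $\Lambda_t=\infty$, Algorithm 2 has $\mathbb E[\mathcal R_T]=O(\log^4T)$ and $\mathbb E[\mathcal C_T]=O(\sqrt T\log T)$ on every instance.*

*(b) If $A$ is compact and $\Lambda_t=h_t^5$, it has $\mathbb E[\mathcal R_T+\mathcal C_T]=O(\log^{13}T)$ on every noisy instance.*

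We have not optimized the logarithmic powers. As in [4], the order is accessed through an oracle.

## V. Examples

**A Convergent Sequence.** The space $A=\{0\}\cup\{1/n:n\ge1\}$ has covering dimension $1/2$, so [1] gives $\tilde O(T^{3/5})$ for both costs. Theorem 3(a) gives polylogarithmic regret with compensation $\tilde O(\sqrt T)$. The exponent $1/2$ cannot be lowered even if regret $\sqrt T$ is allowed.

**One Missing Point.** On noisy instances over that space, both costs are polylogarithmic. On $\{1/n:n\ge1\}$, their sum has optimal exponent $1/2$, although the missing arm can be approximated arbitrarily well.

**The Cube.** For $[0,1]^d$ we have $d_m=d$. The pair of exponents in [1] is the endpoint of the curve $\beta=(1-\alpha)(d+1)$. Any reduction of its compensation exponent raises its regret exponent.

## VI. Lower Bounds and Adaptiveness

**Theorem 4.** *Let $\alpha\in(0,1)$ and $\beta\ge0$. Consider drift-free instances with means in $[1/2,3/4]$. In each case below, no policy has expected regret $O(T^\alpha)$ and expected compensation $O(T^\beta)$ on all such instances of the stated type.*

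*(A) All arms are Bernoulli, $d_m>0$, $\alpha\ge1/2$, and $\beta<(1-\alpha)(d_m+1)$.*

*(B) All arms are Bernoulli and $\beta<\min\{1/2,1-\alpha\}$. The space $\bar A$ is either uncountable with $d_m=0$, or countable and different from $A$.*

*(C) Each arm is Bernoulli or deterministic, $\bar A$ is countably infinite, and $\beta<\min\{1/2,1-\alpha\}$.*

*Case (A), and case (C) with $\alpha<2/3$, remain true when the policy is told $T$.*

The common mechanism is that $n$ pulls of a noisy arm cost about $\sqrt n$ when a rival's rating stays close to that arm's mean. Spreading the pulls over many nearby arms saves at most logarithmic factors.

In (A), too many regions need testing at this price. In (B), a cheap policy establishes only finitely many heavily used arms, so it neglects a neighborhood of some point. In (C), the policy must eventually try an isolated arm. If that arm is deterministic and tied for best, one pull fixes its rating forever and makes the noisy arms expensive.

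The mesh in Theorem 2 does not depend on rewards. Thus adaptive discretization cannot improve the last row of Theorem 1. On countable completions, the adaptive Algorithm 2 attains polylogarithmic regret with sublinear compensation, and Theorem 4 shows that its compensation exponents are optimal.

## VII. Conclusion

We determined the regret–compensation exponents of incentivized Lipschitz bandits on every metric space, apart from the threshold regret exponent on uncountable completions. Compensation is sensitive to two features that the classification of regret ignores: whether arms can be noiseless, and whether the space is complete. Sharp logarithmic factors, the frontier for individual reward functions, and a contextual classification are not addressed here.

## References

[1] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen, "Incentivized Lipschitz bandits," arXiv:2508.19466, 2025.

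[2] S. Wang and L. Huang, "Multi-armed bandits with compensation," *NeurIPS*, 2018.

[3] Z. Liu, H. Wang, F. Shen, K. Liu, and L. Chen, "Incentivized exploration for multi-armed bandits under reward drift," *AAAI*, 2020.

[4] R. Kleinberg and A. Slivkins, "Sharp dichotomies for regret minimization in metric spaces," *SODA*, 2010. Numbering follows arXiv:0911.1174.

[5] R. Kleinberg, A. Slivkins, and E. Upfal, "Bandits and experts in metric spaces," *J. ACM*, 2019. Numbering follows arXiv:1312.1277.

[6] P. Frazier, D. Kempe, J. Kleinberg, and R. Kleinberg, "Incentivizing exploration," *EC*, 2014.

[7] H. Wang et al., "Incentivizing exploration in linear bandits under information gap," arXiv:2104.03860, 2021.

[8] M. Potfer and V. Perchet, "Instance-dependent stochastic Lipschitz bandit," arXiv:2605.29748, 2026.

[9] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi, "The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms," arXiv:2002.10121, 2020.

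[10] M. Jedor, J. Louëdec, and V. Perchet, "Be greedy in multi-armed bandits," arXiv:2101.01086, 2021.

[11] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins, "Bandit social learning: Exploration under myopic behavior," arXiv:2302.07425, 2023.

[12] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

[13] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, 1990.

[14] D. L. Burkholder, "Martingale transforms," *Ann. Math. Statist.*, 1966.

# Appendix

## VIII. Background and Notation

### A. Summary of Notation

Let $\tilde\mu_t(a)$ be the average of the true rewards of $a$ before round $t$, or zero if there are none. When $T$ is fixed, write $N(a)=N_{T+1}(a)$. Balls are open, and *clopen* means both closed and open. For $k\ge1$, put
$$\theta_k=\frac{2}{h_k^2\sqrt k}.$$

We number arms by the order of their first pulls and generate the rewards of the $i$-th arm from its own sequence of independent uniform variables. The identity of that arm does not depend on its own sequence. Conditionally on all other randomness, its rewards are therefore i.i.d.

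### B. Metric Spaces

**Lemma 1** ([4, Lemmas 1.9 and 4.2]). *A countable compact metric space has a well-ordering $\prec$ for which every set $\{y:y\preceq x\}$ is open. If $\mu$ is Lipschitz, it has a $\prec$-largest maximizer $z^*$, and there is $\Delta>0$ with $\mu(x)\le\mu^*-\Delta$ for all $x\succ z^*$.*

Every nonempty closed set has a $\prec$-largest point, because finitely many of its initial segments cover it.

Part (a) below is a standard decomposition from the theory of packing dimension [13]. We include the proof.

**Lemma 2.** *(a) If $d>d_m$, or if $\bar A$ is countable and $d>0$, then $\bar A$ is a countable union of sets of covering dimension less than $d$.*

*(b) If $d_m=0$ or $\bar A$ is countable, every point is the center of clopen balls of arbitrarily small radius.*

*Proof.* (a) In the countable case use singletons. Otherwise call a set *small* if it is a countable union of the required kind. The union $O$ of all small open sets is small, since $\bar A$ is second countable. Suppose $Y=\bar A\setminus O$ is nonempty. Then some open $V$ meets $Y$ and has $\operatorname{cov}(V\cap Y)<d$. Since $V\subseteq O\cup(V\cap Y)$, it is small. Hence $V\subseteq O$, a contradiction.

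(b) Apply (a) with $d=1$. The image of $\bar A$ under the 1-Lipschitz map $\Phi(x,\cdot)$ then has Lebesgue measure zero. Any radius outside this image gives a clopen ball. ∎

### C. Technical Lemmas

The next lemma is used in both the upper and the lower bounds. Define $u_t=1$ if $N_t(a_t)=0$, and otherwise
$$u_t=\big(\mu(a_t)-\tilde\mu_t(a_t)-\theta_{N_t(a_t)}\big)^+ .$$

**Lemma 3.** *Mark some of the first $T$ rounds, deciding each mark before that round's reward is drawn. Suppose the marked pulls of each arm form an initial segment of its pulls, and every arm with a marked pull has variance at least $\sigma^2>0$. If $N'(a)$ counts the marked pulls of $a$, then*
$$\mathbb E\sum_a\sqrt{N'(a)}\le c_\sigma h_T^5\ \mathbb E\sum_{t\text{ marked}}u_t ,$$
*where $c_\sigma$ depends only on $\sigma$.*

*Proof.* Consider the $i$-th arm and condition on all other randomness. We may assume that its first pull is marked. Let $S_k$ be the sum of its first $k$ centered rewards. Its number $n\le T$ of marked pulls is a stopping time for this walk. Its marked pulls contribute $1+\sum_{1\le k<n}\xi_k$ to $\sum u_t$, where $\xi_k=(-S_k/k-\theta_k)^+$.

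For $j\ge0$, put $m=2^j$ and
$$y_j=\mathbb E S_{n\wedge m}^+,\qquad q_j=\mathbb P(n\ge m),\qquad e_j=\mathbb E\sum_{m\le k<2m}\xi_k\mathbf 1\{k<n\}.$$

**Step 1: Bounding survival.** This is a weak-type square function estimate in the style of [14]. Let $\tau$ be the first $k$ with $|S_k|\ge\sqrt m$, and let $\nu=n\wedge m\wedge\tau$. Optional stopping gives
$$\mathbb E|S_\nu|\le\mathbb E|S_{n\wedge m}|=2y_j.$$
Hence $\mathbb P(\tau\le n\wedge m)\le2y_j/\sqrt m$. Since $|S_\nu|\le2\sqrt m$, we also have $\sigma^2\mathbb E\nu\le\mathbb ES_\nu^2\le4\sqrt m\,y_j$. If $n\ge m$, then $\tau\le n\wedge m$ or $\nu=m$. Therefore
$$\sqrt m\,q_j\le(2+4\sigma^{-2})\,y_j. \tag{1}$$

**Step 2: Bounding the growth of $y_j$.** Set $H=12\sqrt m/(j+1)^2$. Then $H\ge1$. Also $H\ge k\theta_k$ for $m\le k<2m$, because $h_k\ge(j+1)/2$. Define
$$f(x)=\begin{cases}0,&x\le-4H,\\ (x+4H)^2/(2H),&-4H\le x\le-3H,\\ x+7H/2,&x\ge-3H.\end{cases}$$
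We have $x^+\le f(x)\le x^++4H$, and $f'$ is $(1/H)$-Lipschitz.

Take $m\le k<2m$. If $S_k\ge-2H$, the next step stays in the linear part of $f$, so the conditional expected increase of $f$ is zero. Otherwise $\xi_k\ge H/(2m)$, and that increase is at most $1/(2H)\le m\xi_k/H^2$. Summing over these $k<n$ and using (1) gives
$$y_{j+1}\le y_j+4Hq_j+\frac m{H^2}e_j\le\Big(1+\frac{48(2+4\sigma^{-2})}{(j+1)^2}\Big)y_j+(j+1)^4e_j .$$

**Step 3: Summing.** The product of the factors in parentheses converges, and $y_0\le1$. Thus $y_j=O_\sigma\big(h_T^4(1+\sum_l e_l)\big)$ for $j\le\log_2T$. By (1),
$$\mathbb E\sqrt n\le\sum_{j\le\log_2T}2^{(j+1)/2}q_j=O_\sigma\Big(h_T^5\Big(1+\mathbb E\sum_{1\le k<n}\xi_k\Big)\Big).$$
Remove the conditioning and sum over $i$. ∎

Call round $t$ *clean* if $|\tilde\mu_t(a)-\mu(a)|\le w_t(N_t(a))$ for every arm. This condition is automatic for unpulled arms. Hoeffding's inequality, with a union bound over at most $t$ arms and $t$ counts, bounds the failure probability by $2t^2e^{-4h_t}\le2t^{-2}$. The expected number of unclean rounds is therefore $O(1)$.

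**Lemma 4.** *Put $G=1+6\ell$ and $v_t=w_t(n_t)$. Both algorithms have the following properties.*

*(a) Up to round $T$, each payment is at most $4\sqrt{h_T}$, and the first $n$ pulls of an arm cost at most $8\sqrt{h_Tn}$.*

*(b) In a clean round, every arm satisfies*
$$-w_t(N_t(a))\le\hat\mu_t(a)-\mu(a)\le Gw_t(N_t(a)).$$

*(c) In a clean round, every ineligible $a\in F_t$ has $\mu(a)\le\lambda_t+v_t$. In a clean non-exploration round,*
$$\max_{F_t}\mu-v_t\le\lambda_t\le\mu(g_t)+Gv_t .$$

*Proof.* Part (a) follows from affordability and $\sum_{k<n}2w_T(k)\le8\sqrt{h_Tn}$.

Consequently an arm with $n\ge1$ pulls has average drift between $0$ and $8\ell\sqrt{h_t/n}\le6\ell w_t(n)$. This proves (b).

An ineligible $a\in F_t$ either has $N_t(a)\ge n_t$ or is unaffordable. By (b), the first case gives $\mu(a)\le\lambda_t+v_t$ and the second gives $\mu(a)<\lambda_t$. Finally, $g_t$ is always affordable, so $N_t(g_t)\ge n_t$ in a non-exploration round. Applying (b) to $g_t$ completes (c). ∎

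## IX. Proofs

### A. Analysis of Theorem 2 (Growing Mesh)

**Step 1: The inputs.** By Lemma 2, write $\bar A=\bigcup_{i\ge1}E_i$ with $\operatorname{cov}(E_i)<d$. For $i\le j$, choose a set $P_{ij}$ of at most $2^{jd}$ arms such that every point of $E_i$ is within $2^{-j}$ of it. If there is no such set, let $P_{ij}$ be empty. For each $i$, a suitable set exists for all large $j$, since $A$ is dense in $\bar A$.

Let $\psi_t=t^{\alpha-1}$ and $n_t=\lceil h_t\psi_t^{-2}\rceil$. Let $F_t$ consist of one fixed arm and all sets $P_{ij}$ with $2^{-j}\ge\psi_t$. Then $|F_t|=\tilde O(\psi_t^{-d})$ and $v_t\le2\psi_t$. A maximizer of $\mu$ lies in some $E_i$, so $\mu^*-\max_{F_t}\mu\le2\psi_t$ for all large $t$.

**Step 2: Regret.** The index $\hat\mu_t(a_t)+2w_t(N_t(a_t))$ is at least $\lambda_t$ and at least the index of every eligible arm. In a clean round, Lemma 4(b,c) shows that it is at least $\max_{F_t}\mu-v_t$. Hence
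$$\max_{F_t}\mu-\mu(a_t)\le v_t+(G+2)\,w_t(N_t(a_t)).$$
All pulled arms lie in $F_T$. By Cauchy–Schwarz, $\sum_{t\le T}w_t(N_t(a_t))\le4\sqrt{h_T|F_T|T}$. Therefore
$$\mathbb E[\mathcal R_T]=O(T^\alpha)+\tilde O\big(T^{(1+d(1-\alpha))/2}\big)=O(T^\alpha),$$
where the last step uses $\alpha>(d+1)/(d+2)$.

**Step 3: Compensation.** Only the first $n_T$ pulls of an arm can be paid. Lemma 4(a) gives
$$\mathcal C_T\le8|F_T|\sqrt{h_Tn_T}=\tilde O\big(T^{(1-\alpha)(d+1)}\big).$$

For finite $A$, take $F_t=A$ and $n_t=\lceil h_t^2\rceil$. There are $O(h_T^2)$ exploration rounds, and $\mathcal C_T=O(h_T^{3/2})$. Since $v_t\to0$, Lemma 4(c) shows that $g_t$ is optimal in every sufficiently late clean non-exploration round. ∎

### B. Analysis of Theorem 3 (Countable Completions)

**Step 1: The target stabilizes.** Take $z^*$ and $\Delta$ from Lemma 1. Let $\delta_t$ be the largest distance from a point of $\bar A$ to $F_t$. Both $\delta_t$ and $v_t$ tend to zero. In a clean non-exploration round, Lemma 4(c) gives
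$$\mu^*-\delta_t-v_t\le\lambda_t\le\mu^*+Gv_t .$$
For large $t$ we have $Gv_t\le\sqrt{v_t}$. Lemma 4(b) and the Lipschitz condition then give $z^*\in W_t$.

Suppose that some $x\succ z^*$ also lies in $W_t$. Choose $a\in F_t$ within $\delta_t$ of $x$, and put $D=\lambda_t-\hat\mu_t(a)$ and $w=w_t(N_t(a))$. Then
$$\Delta-2\delta_t-v_t-Gw\le D\le w+\delta_t+\sqrt{v_t}. \tag{2}$$
Since $a$ is ineligible, either $w\le v_t$ or $D>2w$. In the second case (2) gives $w<\delta_t+\sqrt{v_t}$. Either way, (2) is impossible for large $t$.

So there is a deterministic $t_1$ such that $z_t=z^*$ in all clean non-exploration rounds $t\ge t_1$. Call a round *regular* if it is clean and $t\ge t_1$. The expected number of irregular rounds is $O(1)$.

**Step 2: Counting.** Let $K$ be the number of distinct arms pulled by time $T$. Each belongs to $F_T$, is one of the $O(h_T)$ proxies of $z^*$, or was first pulled in an irregular round. Let $X$ count the rounds $t\le T$ that are exploration rounds, are irregular, or satisfy $t<\log T$. There are at most $n_TK$ exploration rounds, so
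$$\mathbb EK=O(h_T),\qquad\mathbb EX=O(h_T^3). \tag{3}$$

Call a round *ordinary* if it is a regular non-exploration round with $a_t\ne b_t$. In such a round $a_t=g_t$, so there is no payment and no drift. We claim that in an ordinary round, with $k=N_t(a_t)\ge1$,
$$\hat\mu_t(a_t)\ge\mu^*\ \text{ in part (a)},\qquad \hat\mu_t(a_t)\ge\mu^*-\theta_k\ \text{ in part (b)}. \tag{4}$$
If $b_t$ is unaffordable, then
$$\lambda_t>\mu(b_t)+w_t(N_t(b_t))\ge\mu^*-e^{-t}+2/\sqrt t\ge\mu^*.$$
Otherwise we are in part (b), with $b_t=z^*$ and $N_t(z^*)>h_t^5k$. Then $\lambda_t\ge\hat\mu_t(z^*)\ge\mu^*-2/(h_t^2\sqrt k)\ge\mu^*-\theta_k$. This proves (4).

**Step 3: Regret.** Call an arm *poor* if $\mu^*-\mu(a)>1/T$. The proxy $\pi_t(z^*)$ can be poor only when $t<\log T$. Hence poor arms receive at most $X$ non-ordinary pulls in total. Their total drift is at most $4\ell\sqrt{h_T}X$.

For each poor arm, consider the running sum of $\mu^*-r_t$ over its pulls. A pull increases it by at most one. Just before the arm's last ordinary pull, if there is one, (4) bounds it by $0$ in part (a) and by $2\sqrt{N(a)}$ in part (b). Now use $\mu^*-\rho_t=\mu^*-r_t+\gamma_t(\kappa_t)$, sum over poor arms, and take expectations. The other arms contribute at most one to regret, so
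$$\mathbb E[\mathcal R_T]\le1+\mathbb EK+(1+4\ell\sqrt{h_T})\,\mathbb EX+2Q. \tag{5}$$
Here $Q=0$ in part (a), and $Q=\mathbb E\sum_{a\ne z^*}\sqrt{N(a)}$ in part (b).

Lemma 4(a) and Cauchy–Schwarz also give $\mathcal C_T\le8\sqrt{h_TKT}$. Together with (3) and (5), this proves part (a).

**Step 4: Part (b).** Apply Lemma 3, marking all pulls of arms other than $z^*$. At most $X$ of these pulls are non-ordinary, and each has $u_t\le1$.

Let $\Gamma(a)$ be the total drift of $a$ by time $T$. At an ordinary pull, (4) and $\mu(a_t)\le\mu^*$ give $u_t\le\Gamma(a_t)/N_t(a_t)$. Moreover, $\sum_{a\ne z^*}\Gamma(a)\le4\ell\sqrt{h_T}X$. Summing the harmonic series for each arm and using (3) yields $\mathbb E\sum_{\rm marked}u_t=O(h_T^{9/2})$. Therefore $Q=O(h_T^{19/2})$, and (5) bounds the regret.

The expected payment for arms other than $z^*$ is at most $8\sqrt{h_T}Q$. A paid pull of $z^*$ requires
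$$N_t(z^*)<n_T\quad\text{or}\quad N_t(z^*)\le h_T^5\max_{a\ne z^*}N(a).$$
By Lemma 4(a), these pulls cost $O(\sqrt{h_Tn_T}+h_T^3Q)=O(h_T^{13})$ in expectation. ∎

### C. Analysis of Theorem 4 (Lower Bounds)

Assume that a policy has both guarantees. Choose $0<s<\min\{1/2,1-\alpha\}$ and a nonempty set $Y\subseteq\bar A$ as follows.

- In (A), choose $s$ and $0<d<d_m$ with $\beta<s(d+1)$. Choose $Y$ so that all its nonempty relatively open subsets have covering dimension greater than $d$.
- In (B), take $s>\beta$. If $\bar A$ is uncountable, let $Y$ be a perfect closed subset, which exists by the Cantor–Bendixson theorem. Otherwise let $Y=\{z\}$ with $z\notin A$.
- In (C), take $s>\beta$ and $Y=\{z\}$ with $z$ not isolated. If the horizon is known, also take $s>\alpha/2$, which is possible for $\alpha<2/3$.

Call an instance of the permitted type *flat on* an open set $O$ if:

- its Lipschitz constant is less than one and $\mu^*<3/4$;
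- $\mu=\mu^*$ on $O$, and all arms in $O$ are Bernoulli;
- in case (B), $\mu$ takes finitely many values.

**Step 1: Payments on a flat instance.** Put $p=\mu^*$. Let $U$ be the set of optimal Bernoulli arms, and let $M_t$ count pulls in $U$ before round $t$. The successive rewards from $U$ are i.i.d. Bernoulli$(p)$. Extend this sequence independently if it is finite, and let $Z_m$ be the positive part of $p$ minus the average of its first $m$ terms.

The top rating is at least any weighted average of ratings. Thus $p-\lambda_t\le Z_{M_t}$ when $M_t\ge1$. Each value of $M_t$ occurs at no more than one pull in $U$.

A first pull of an arm in $U$ costs $\lambda_t\ge1/4$, unless $M_t=0$ or $Z_{M_t}>1/4$. By Hoeffding's inequality, the expected number of these first pulls is at most $4\mathbb E[\mathcal C_T]+O(1)$. Every other pull in $U$, with $k=N_t(a_t)$, satisfies
$$u_t\le\kappa_t+(p-\lambda_t-\theta_k)^+. \tag{6}$$

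An arm of $U$ becomes an *incumbent* at its first pull with $N_t(a)>M_t/h_{M_t}^5$. Mark all its earlier pulls, or all its pulls if this never happens. Let $N'_T(a)$ count its marked pulls up to time $T$.

At a marked pull with $k\ge1$ and $M_t=m$, we have $\theta_k\ge\sqrt{h_m/m}$. Hoeffding's inequality gives
$$\mathbb E\big(Z_m-\sqrt{h_m/m}\big)^+\le(m+2)^{-2}.$$
The last terms in (6) therefore have expected sum $O(1)$ over marked pulls. Lemma 3 yields
$$\mathbb E\sum_{a\in U}\sqrt{N'_T(a)}=\tilde O(T^\beta). \tag{7}$$

An arm that becomes an incumbent by time $T$, while $M_t\in[2^j,2^{j+1})$, holds more than $2^j/h_T^5$ of the first $2^{j+1}$ pulls in $U$. Summing over $j$ shows that there are always $O(h_T^6)$ incumbents by time $T$.

**Step 2: A neglected ball.** Let $I$ be flat on an open set $O$ that meets $Y$. In (A) and (B), put $I^\circ=I$. In (C), we will obtain $I^\circ$ by making one arm of $O\setminus\{z\}$ deterministic.

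We show that for arbitrarily small $\varepsilon$, with $T=\lceil\varepsilon^{-1/s}\rceil$, there is a ball $V\subseteq O$ of Bernoulli arms, centered at some $x\in Y$, such that
$$\mathbb P_{I^\circ}(\mathcal E)\ge\tfrac12,\qquad \mathcal E=\{V\text{ receives fewer than }\varepsilon^{-2}\text{ pulls by time }T\}. \tag{8}$$
In (A), the ball has radius $2\varepsilon$. In (B) and (C), it is clopen and independent of $\varepsilon$. We repeatedly use that a set with at least $\varepsilon^{-2}$ marked pulls contributes at least $1/\varepsilon$ to the sum of square roots in Lemma 3.

*Case (A).* Choose $y\in Y$ and $\delta>0$ with $B(y,2\delta)\subseteq O$. The set $Y\cap B(y,\delta)$ has covering dimension greater than $d$. For arbitrarily small $\varepsilon$, it therefore contains at least $\varepsilon^{-d}$ points at mutual distances at least $4\varepsilon$. The balls of radius $2\varepsilon$ around them are disjoint and lie in $O$.

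At most $O(h_T^6)$ of these balls contain an incumbent by time $T$. In the others, all pulls up to time $T$ are marked. By (7), the expected number of balls receiving at least $\varepsilon^{-2}$ pulls is at most
$$O(h_T^6)+\tilde O(\varepsilon T^\beta)=o(\varepsilon^{-d}).$$
Some ball therefore satisfies (8).

*Case (B).* Since $\mu$ takes finitely many values, the gaps of arms outside $U$ are bounded away from zero. The regret guarantee gives $\mathbb P(M_t<t/2)=O(t^{\alpha-1})$. By Borel–Cantelli along powers of two, almost surely $M_t\ge t/4$ for all large $t$.

If an arm becomes an incumbent at $t\in(2^{j-1},2^j]$ with $M_t\ge t/4$, then $N'_{2^j}(a)\ge2^{j-3}/h_{2^j}^5$. By (7) and Markov's inequality, the probability that any arm does so is at most $j^{O(1)}2^{j(\beta-1/2)}$ for large $j$. This is summable. Hence almost surely only finitely many arms ever become incumbents.

Choose $x\in Y\cap O$ that is almost surely never pulled. If $Y=\{z\}$, then $z\notin A$ works. If $Y$ is perfect, then $Y\cap O$ is uncountable, whereas the laws of $a_1,a_2,\dots$ have only countably many atoms.

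Almost surely, $x$ has positive distance from the set of incumbents. By Lemma 2(b), some clopen ball $V\subseteq O$ around $x$ ever contains an incumbent with probability at most $1/4$. Then (7) gives
$$\mathbb P(\mathcal E^c)\le\tfrac14+\tilde O(\varepsilon T^\beta)\le\tfrac12$$
for small $\varepsilon$.

*Case (C).* By Baire's theorem, isolated points are dense in the countable compact space $\bar A$. They all belong to $A$, since $A$ is dense. Choose an isolated arm $e\in O\setminus\{z\}$ and give it the deterministic reward $p$. This defines $I^\circ$. Choose a clopen ball $V\subseteq O\setminus\{e\}$ around $x=z$. The instance $I^\circ$ is flat on $V$, so Step 1 applies to it.

Raising the reward of $e$ by a sufficiently small fixed $\zeta>0$ gives another permitted instance $I^e$. The runs on $I^\circ$ and $I^e$ agree in law until $e$ is pulled. Hence
$$\zeta t_0\,\mathbb P_{I^\circ}(e\text{ is not pulled by }t_0)\le\mathbb E_{I^e}[\mathcal R_{t_0}]=O(t_0^\alpha).$$
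Choose a constant $t_0$ that makes this probability at most $1/4$. If the horizon is known, the right side is instead $O(T^\alpha)$, and some $t_0=O(T^\alpha)$ suffices.

Now use a different marking. Mark all pulls in $U$ up to round $t_0$. If $e$ has been pulled by then, also mark the remaining pulls in $U$ up to round $T$. In those later rounds $\lambda_t\ge p$. The last terms in (6) thus have expected sum at most $\sum_{m\le t_0}\mathbb EZ_m\le\sqrt{t_0}$. Lemma 3 and Markov's inequality give
$$\mathbb P_{I^\circ}(\mathcal E^c)\le\tfrac14+\tilde O\big(\varepsilon(T^\beta+\sqrt{t_0})\big)\le\tfrac12$$
for small $\varepsilon$.

**Step 3: Hiding better arms.** Fix $\eta\in(0,1/2]$ smaller than one minus the Lipschitz constant of $I$. Form $I'$ from $I^\circ$ by adding to its mean function
$$\eta\min\{\varepsilon,(2\varepsilon-\Phi(\cdot,x))^+\}\ \text{ in (A)},\qquad \eta\varepsilon\mathbf 1_V\ \text{ in (B) and (C)}.$$
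A clopen subset of a compact space has positive distance from its complement. So for small $\varepsilon$, the added function is $\eta$-Lipschitz in every case, and $I'$ is flat on a neighborhood of $x$. Every arm outside $V$ has gap at least $\eta\varepsilon$ in $I'$.

Stop the run at time $T$, or just before observing the reward of the pull that makes $\mathcal E$ fail. The stopped history determines $\mathcal E$ and contains fewer than $\varepsilon^{-2}$ rewards from $V$. Each contributes at most $\frac{16}3\eta^2\varepsilon^2$ to the Kullback–Leibler divergence between $I^\circ$ and $I'$. The total divergence is therefore at most $4/3$. By data processing,
$$\mathbb P_{I^\circ}(\mathcal E)\log\frac1{\mathbb P_{I'}(\mathcal E)}\le\frac43+\log2 .$$
With (8), this gives $\mathbb P_{I'}(\mathcal E)\ge e^{-5}$. Since $s<1/2$,
$$\mathbb E_{I'}[\mathcal R_T]\ge e^{-5}\eta\varepsilon(T-\varepsilon^{-2})\ge\tfrac12e^{-5}\eta\,T^{1-s} \tag{9}$$
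for small $\varepsilon$. As $1-s>\alpha$, this exceeds any prescribed multiple of $T^\alpha$.

**Step 4: One fixed instance.** Start with the instance $I_0$ whose arms are all Bernoulli$(1/2)$, and set $O_0=\bar A$ and $\delta_0=1$. Given $I_{i-1}$ and $O_{i-1}$, apply Steps 2 and 3 with a sufficiently small $\varepsilon\le\delta_{i-1}/2$. By (9), we obtain an instance $I_i$, a center $x_i\in Y$, and a time $T_i\ge i$ with
$$\mathbb E_{I_i}[\mathcal R_{T_i}]\ge iT_i^\alpha+1 .$$
Choose a ball $O_i=B(x_i,\delta_i)\subseteq O_{i-1}$ on which $I_i$ is flat, with $\delta_i\le\delta_{i-1}/2$. Let $\chi_i$ be the probability under $I_i$ that $O_i\setminus\{x_i\}$ is pulled by time $T_i$. Punctured balls decrease to the empty set as their radius tends to zero. We can therefore also require
$$T_i(\delta_i+T_i\delta_i+\chi_i)\le1. \tag{10}$$

The mean functions increase uniformly to a 1-Lipschitz function with values in $[1/2,3/4]$. Let $I_\infty$ have this mean function. An arm of $I_\infty$ is deterministic if it was made so at some stage, and is Bernoulli otherwise. This is an instance of the permitted type.

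The means of $I_\infty$ exceed those of $I_i$ by at most $\delta_i$, so their gaps differ by at most $\delta_i$. Every arm made deterministic after stage $i$ lies in $O_i\setminus\{x_i\}$. The two runs can thus be coupled to agree through time $T_i$, except with probability at most $T_i\delta_i+\chi_i$. By (10),
$$\mathbb E_{I_\infty}[\mathcal R_{T_i}]\ge iT_i^\alpha\qquad\text{for every }i.$$
This contradicts the regret guarantee on $I_\infty$.

In case (A), and in case (C) with $t_0=O(T^\alpha)$, each stage uses only runs with the single horizon $T$. Those arguments therefore also apply when the policy is told $T$. ∎

### D. Analysis of Theorem 1 and Corollary 1

The zero entries follow from Theorem 2 for finite $A$ and from Theorem 3(b).

If $\bar A$ is countably infinite, Theorem 3(a) gives the upper bound $1/2$ for every $\alpha$. For $\alpha>1/2$, Theorem 2 with $d\downarrow0$ gives the upper bound $1-\alpha$. Theorem 4(C) matches these bounds for general rewards, and Theorem 4(B) matches them for noisy rewards when $A\ne\bar A$.

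In the last row, the upper bound follows from Theorem 2 with $d\downarrow d_m$. The lower bound is Theorem 4(A) if $d_m>0$ and Theorem 4(B) if $d_m=0$. Both use only noisy instances.

For Corollary 1 we may assume $c>0$. If $\bar A$ is compact and countable, apply Theorem 4(C) with $\alpha=\beta=c$. In every other case, regret alone cannot be $O(T^c)$ on all instances, by the results of [5] stated in Sections II and III. ∎
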